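\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\X}{X^{\varepsilon,N}}
\newcommand{\Y}{Y^{\varepsilon,N}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Spatio-temporal averaging for hybrid systems with a reversible interacting population and application to cooperative ion channels}
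\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a reaction-diffusion equation fully coupled to $N^d$ interacting channels which jump at rates of order $1/\e$. The interaction is summable and translation invariant, and the rates satisfy detailed balance. No mixing condition is imposed, so phase transitions are allowed. We prove a quantitative averaging theorem, valid at any relative speed of $\e$ and $N$, in which the averaged model is a differential inclusion. For finite range interactions and $d\geq2$, the potential solves it up to an error of order $(\log 1/\e)^{-1/(d-1)}+N^{-1/2}$. For a planar membrane of Ising channels at any subcritical temperature, we show that the logarithm is optimal and find the exact leading error in the firing threshold, provided $N\geq\log^3(1/\e)$. It is an explicit function of the Wulff energy and of $\theta=\lim\log N/\log(1/\e)$, with a transition at $\theta=1$.
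\end{abstract}

\section{Introduction}

This paper is about hybrid processes $(\X,\Y)$ in which a field $\X$ solves a reaction-diffusion equation in dimension $d$, while a population $\Y$ of $N^d$ particles jumps at rates of order $1/\e$. Each component drives the other. In the application, the field is the potential of an excitable membrane and the particles are its ion channels. We ask when the population may be replaced by its equilibrium, what error this causes, and how the error depends on the relative speed of $\e$ and $N$. The channels may interact, even so strongly that they undergo a phase transition.

These are piecewise deterministic Markov processes \cite{Da84,BR11}. For channels which are independent given the potential, laws of large numbers are proved in \cite{Au08,RTW12}, and an almost sure rate for a compartmental model in \cite{FMM25}. Averaging at fixed $N$ is treated in \cite{GT12,GT14}. Our starting point is the work of Genadot \cite{Ge14} on the joint limit, which gives convergence for a cable model when $\e N^3\to0$. It rests on a Poisson equation for the generator of the whole population. When channels interact, the inverse of this generator can be exponentially large in $N$, and the population need not come close to its stationary law.

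Such interactions matter in physiology. Cooperative gating has been observed \cite{DY06} and described by Ising models \cite{LD93,SSG24}. It has been proposed as a cause of sharp spike onset \cite{NWV06} and of cellular memory \cite{PEL20}.

Our first result, Theorem \ref{thm_main}, holds for every summable, translation invariant interaction, with single-channel jumps satisfying detailed balance. With overwhelming probability, the potential is uniformly within $\eta$ of a solution of an averaged differential inclusion relaxed by $\eta$. The number $\eta$ is explicit and tends to zero along every joint limit. For finite range interactions on a planar membrane, it is of order $1/\log(1/\e)+N^{-1/2}$. Thus no condition on the relative speed is needed for averaging.

Our second result, Theorem \ref{thm_ising}, shows that the relative speed does govern the leading error, and computes this error for planar Ising channels at any subcritical temperature. Let $N=\e^{-\theta+o(1)}$ with $N\geq\log^3(1/\e)$, and start from closed channels and a uniform potential. The averaged model has firing threshold $0$. The true threshold is
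\[
\frac{\Gamma+o(1)}{(1+2\min(\theta,1))\,\log(1/\e)},
\]
where $\Gamma$ is the energy barrier of the Wulff droplet. If a tiny patch of channels is initially open, the coefficient of $1/\log(1/\e)$ is $0$ for $\theta<1$ and $\Gamma/3$ for $\theta>1$. The critical relation is therefore $\e N\approx1$, on a logarithmic scale. In particular, no condition of the form $\e N^k\to0$ ensures an error polynomial in $\e$ and $1/N$.

Several ideas are borrowed. That local equilibration forces a Gibbs state goes back to Holley \cite{Ho71}, and set-valued averaged equations appear in \cite{AV96}. The proof of Theorem \ref{thm_main} combines the Feynman--Kac method of \cite{KOV89} with the canonical path bound on spectral gaps \cite{Sc94,Ma99}. The proof of Theorem \ref{thm_ising} follows the scheme of Schonmann and Shlosman \cite{SS98}: a restricted ensemble, nucleation in growing boxes, then growth. They found the lifetime of the metastable phase in the infinite plane under a constant field, and the constant $\Gamma/3$ is theirs. The dependence of the lifetime on the volume was predicted in \cite{RTMS94} and proved in the zero temperature limit in \cite{DS97,CM13}. Logarithmic hysteresis was predicted in \cite{TD93}. We need the lifetime at fixed temperature on tori of all exponential sizes. We derive it from equilibrium estimates and a theorem of Gaudilli\`ere, Milanesi and Vares \cite{GMV20}, and then control the feedback through the potential.

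Section \ref{sec_res} contains the general model and Theorem \ref{thm_main}. Section \ref{sec_appli} treats cooperative channels and states Theorem \ref{thm_ising}. The proofs are in Section \ref{sec_proof}.

\section{The model and the main results}\label{sec_res}

Let $\T=\R^d/\Z^d$ and $\Z_N^d=(\Z/N\Z)^d$. Channel $i\in\Z_N^d$ occupies the cell $I_i=(i+[0,1)^d)/N$ and has its state in a finite set $E$. A configuration $y\in E_N=E^{\Z_N^d}$ is also viewed as a periodic function on $\Z^d$, and as a function on $\T$ which is constant on cells. We write $y^{i,e}$ for $y$ with channel $i$ put in state $e$. If $x$ is a function on $\T$, then $x_i$ is its average over $I_i$.

\begin{assumption}\label{ass_H}
The interaction is a translation invariant family $(\Phi_A)$, indexed by the finite nonempty sets $A\subset\Z^d$, where $\Phi_A$ is a function of the states in $A$. With diameters taken in the supremum norm, the function
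\[
\psi(r)=\sum_{A\ni0,\ \diam A\geq r}\|\Phi_A\|_\infty
\]
satisfies $\psi(0)<\infty$. The energy $g(u,e)$ of a channel in state $e$ at potential $u\in\R$ is Lipschitz in $u$.
\end{assumption}

\noindent There is no smallness or sign condition. The total energy is
\[
H^N(x,y)=\sum_A\Phi_A(y)+\sum_{i\in\Z_N^d}g(x_i,y(i)),
\]
where the first sum contains one set $A$ from each class modulo $N\Z^d$. Let $\mu_N(x)$ be the probability on $E_N$ proportional to $e^{-H^N(x,\cdot)}$. We denote by $a^N_{i,e}(u,y)$ the rate at which channel $i$ jumps to $e$ when its local potential is $u$.

\begin{assumption}\label{ass_Q}
There is a connected graph on $E$ such that $a^N_{i,e}(\cdot,y)=0$ unless $\{y(i),e\}$ is an edge. The other rates are bounded above, bounded away from zero and Lipschitz on bounded sets of $u$, uniformly in $N,i,e,y$. Detailed balance holds:
\[
e^{-H^N(x,y)}a^N_{i,e}(x_i,y)=e^{-H^N(x,y^{i,e})}a^N_{i,y(i)}(x_i,y^{i,e}).
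\]
\end{assumption}

\noindent Let $Q^N(x)$ be the generator with rates $a^N_{i,e}(x_i,y)$. For $\e\in(0,1)$, the process is defined by
\begin{itemize}
\item[a)] the equation $\partial_t\X=\Delta\X+f(\X,\Y)$ on $\T$, in the mild sense;
\item[b)] jumps $y\to y^{i,e}$ of $\Y$ with intensity $\e^{-1}a^N_{i,e}((\X_t)_i,y)$.
\end{itemize}

\begin{assumption}\label{ass_f}
The current $f:\R\times E\to\R$ is bounded and Lipschitz in its first variable. The initial potential $X_0$ is deterministic and Lipschitz. The initial configuration is arbitrary.
\end{assumption}

\noindent Fix a horizon $T$. The constants $c,C>0$ may depend on $T$ and on the data in these assumptions. They depend on $X_0$ only through bounds on its supremum and Lipschitz constant, and never on $\e$, $N$ or the block size $\ell$ used below. We write $\G R(t)=\int_0^te^{(t-s)\Delta}R_s\,\dd s$.

\begin{proposition}\label{prop_heat}
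Let $|R|\leq1$ on $[0,T]\times\T$.
\begin{enumerate}
\item $|\G R(t,z)-\G R(t',z')|\leq C(|z-z'|+|t-t'|^{1/2})$. Consequently $\X$ is bounded and satisfies the same estimate, for every path of $\Y$.
\item $\|\G R\|_\infty\leq C\|R\|_{L^1}^{2/(d+2)}$.
\item Cut $[0,T]$ into intervals of length at most $\tau\leq1$, and $\T$ into boxes of diameter at most $\rho$. If $R$ has mean zero on every product of an interval and a box, then $\|\G R\|_\infty\leq C(\rho+\sqrt\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t\leq T$, the heat kernel satisfies $\|\nabla k_t\|_1\leq Ct^{-1/2}$, $\|\Delta k_t\|_1\leq C/t$ and $\|k_t\|_\infty\leq Ct^{-d/2}$. The first bound gives the Lipschitz estimate in space. The estimate in time then follows from $\|e^{t\Delta}x-x\|_\infty\leq C\sqrt t\,{\rm Lip}(x)$. The third bound gives $\|\G R\|_\infty\leq s+Cs^{-d/2}\|R\|_{L^1}$ for all $s>0$, hence point 2.

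For point 3, let $R'_s$ be the average of $R_s$ over each box. The $L^1$ Poincar\'e inequality, applied to $k_t$ on each box, gives $\|e^{t\Delta}(R_s-R'_s)\|_\infty\leq C\rho t^{-1/2}$. Moreover $|\int_0^sR'|\leq\tau$ for all $s$. Integrating by parts on $[0,t-\tau]$, we get $\|\G R'\|_\infty\leq C\tau\log(2/\tau)$.
\end{proof}

We now define the averaged model. For $v\in\R^E$ and a box $B\subset\Z^d$, put
\[
Z_B(v)=\sum_{y\in E^B}\exp\Big(-\sum_{A\subset B}\Phi_A(y)+\sum_{i\in B}v(y(i))\Big).
\]
The pressure $P(v)$ is the limit of $|B|^{-1}\log Z_B(v)$ along growing cubes. It is convex and $1$-Lipschitz for the supremum norm. For $\eta\geq0$, set
\begin{align*}
\Lambda(u,s)&=P\big(sf(u,\cdot)-g(u,\cdot)\big)-P\big(-g(u,\cdot)\big),\\
\Fb_\eta(u)&=\{r\in\R:\ sr\leq\Lambda(u,s)+\eta(1+|s|)\text{ for all }s\in\R\}.
\end{align*}
This is a nonempty interval, contained in $[-\|f\|_\infty-\eta,\|f\|_\infty+\eta]$. The set $\Fb_0(u)$ consists of the mean currents of the translation invariant Gibbs measures at potential $u$ \cite[Chapter 16]{Ge88}. It is the usual averaged current when there is only one such measure. Taking $\eta>0$ also admits states whose free energy per channel is within $\eta$ of the minimum. Since $|\Lambda(u,s)-\Lambda(u',s)|\leq C(1+|s|)|u-u'|$,
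\begin{equation}\label{eq_shift}
\Fb_\eta(u)\subset\Fb_{\eta+C|u-u'|}(u').
\end{equation}
Let $\Sol_\eta=\Sol_\eta(X_0)$ be the set of solutions of
\begin{equation}\label{eq_incl}
\partial_tU-\Delta U\in\Fb_\eta(U),\qquad U_0=X_0.
\end{equation}
By this we mean that $U=e^{t\Delta}X_0+\G R$, with $R$ measurable and $R\in\Fb_\eta(U)$ almost everywhere. Distances are taken in the supremum norm on $[0,T]\times\T$. Finally, the energy across the boundary of a box of side $\ell$ is controlled by
\[
b(\ell)=\ell^{d-1}\Big(1+\sum_{r=1}^\ell\psi(r)\Big).
\]
Note that $b(\ell)/\ell^d\to0$, because $\psi(r)\to0$.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{ass_H}, \ref{ass_Q} and \ref{ass_f}, there are constants $c,C>0$ with the following property. Let $\e\in(0,1)$, and let $1\leq\ell\leq N$ be integers such that $b(\ell)+\log\ell\leq c\log(1/\e)$. Then
\[
\PP\big(\dist(\X,\Sol_\eta)>\eta\big)\leq C\exp\big(-N^d\e^{-1/8}\big),\qquad\text{where }\ \eta=C\Big(\frac{b(\ell)}{\ell^d}+\frac\ell N\Big).
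\]
\end{theorem}

\noindent Suppose that $\sum_r\psi(r)<\infty$, as happens for finite range interactions, and that $\e$ is small. The largest admissible $\ell\leq\sqrt N$ gives
\begin{equation}\label{eq_rate}
\eta\leq C\big((\log1/\e)^{-1/(d-1)}+N^{-1/2}\big)\quad(d\geq2),\qquad \eta\leq C\big(\e^{c}+N^{-1/2}\big)\quad(d=1).
\end{equation}
We shall see that the logarithm is optimal when $d=2$. We make no such claim for the other terms.

\begin{corollary}\label{cor_conv}
Under the same assumptions, $\Sol_0$ is not empty, and $\dist(\X,\Sol_0)\to0$ in probability as $\e\to0$ and $N\to\infty$, at any relative speed. In particular, if $\Sol_0$ has a single element $\Xb$, then $\X\to\Xb$ uniformly, in probability.
\end{corollary}

\noindent By Gronwall's lemma, uniqueness holds if $\Fb_0$ is one-sided Lipschitz, which is the hypothesis made on the averaged term in \cite{Ge14}. Other cases are given below.

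\section{Application to cooperative ion channels}\label{sec_appli}

\subsection{Description of the membrane models}\label{sec_mod}

Let $E=\{-1,1\}$, where $1$ means open, and let $g(u,e)=-ue$, so that depolarization favours opening. The interaction is still arbitrary. The current is ohmic, $f(u,e)=c_e(v_e-u)$ with $c_e\geq0$, and the closed state carries the leak. The interval between $v_{-1}$ and $v_1$ is invariant by the maximum principle. We extend $f(\cdot,e)$ by constants outside it, so that Assumption \ref{ass_f} holds.

Write $f(u,e)=f_0(u)+f_1(u)e$, and let $p(u)$ be the pressure of $e\mapsto ue$. The averaged model is
\[
\partial_tU-\Delta U\in f_0(U)+f_1(U)\,\partial p(U).
\]
If $v_1\leq v_{-1}$, as for potassium channels, then $f_1\leq0$. If $v_1\geq v_{-1}$, as for sodium channels, then $f_1\geq0$.

The \emph{Ising membrane} is the following example. We take $d=2$, $T=1$ and $f(u,e)=e-u$ for $|u|\leq1$. Nearest neighbours interact through $\Phi_{\{i,j\}}(y)=-\beta y(i)y(j)$. Each channel is updated at rate $1/\e$, and it is open after the update with probability
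\[
\Big(1+\exp\Big(-2\beta\sum_{j\sim i}y(j)-2x_i\Big)\Big)^{-1}.
\]
We assume $\beta>\beta_c=\frac12\log(1+\sqrt2)$. Then $p'$ jumps at $0$ from $-m^*$ to $m^*$, where $m^*>0$ is the spontaneous magnetization. The averaged model is thus a bistable equation with a discontinuous nonlinearity, like McKean's \cite{Mc70}.

Let $\tau_\beta$ be the surface tension, viewed as a norm on $\R^2$: an interface spanning a long vector $z$ has weight $e^{-(1+o(1))\tau_\beta(z)}$. Let $W$ be the centred Wulff shape of unit area, and $w$ the $\tau_\beta$-length of its boundary. At a small potential $h>0$, an open droplet $(r/h)W$ has free energy about $J(r)/h$, where
\[
J(r)=wr-2m^*r^2,\qquad r_c=\frac{w}{4m^*},\qquad\Gamma=\max J=J(r_c)=\frac{w^2}{8m^*}.
\]

\subsection{Spatio-temporal averaging and the firing threshold}

For two-state channels, Theorem \ref{thm_main} gives a comparison with exact averaged solutions.

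\begin{corollary}\label{cor_two}
Consider the two-state model under Assumptions \ref{ass_H}, \ref{ass_Q} and \ref{ass_f}. Let $\eta\leq1$ be as in Theorem \ref{thm_main}. The bounds below hold with probability at least $1-C\exp(-N^d\e^{-1/8})$.
\begin{enumerate}
\item If $f_1\leq0$, the averaged solution $\Xb$ is unique and $\|\X-\Xb\|_\infty\leq C\sqrt\eta$.
\item If $f_1\geq0$, then $U^--\eta\leq\X\leq U^++\eta$ for all $U^\pm\in\Sol_0(X_0\pm C\sqrt\eta)$. For the initial potential $X_0+a$, the averaged solution $\Xb^a$ is unique for all but countably many $a\in\R$. For almost every $a$, the process started from $X_0+a$ satisfies $\|\X-\Xb^a\|_{L^1}\leq C_a\sqrt\eta$.
\end{enumerate}
\end{corollary}

We turn to the exact error for the Ising membrane. Put $L=\log(1/\e)$. We say that the membrane \emph{fires} if $\min_\T\X_1\geq m^*/4$, and that it \emph{fails} if $\max_\T\X_1\leq-m^*/4$. We say that its \emph{threshold coefficient} is $\lambda_*$ if, started from $X_0\equiv\lambda/L$, it fires with probability tending to one for each $\lambda>\lambda_*$, and fails with probability tending to one for each $\lambda<\lambda_*$.

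\begin{theorem}\label{thm_ising}
Consider the Ising membrane with $\beta>\beta_c$. Let $\e\to0$, with $N\geq L^3$ and $\log N/L\to\theta\in[0,\infty]$.
\begin{enumerate}
\item If all channels are initially closed, the threshold coefficient is
\[
\lambda_*=\frac{\Gamma}{1+2\min(\theta,1)}.
\]
\item If they are all closed except for an open square of side $\lceil L^2\rceil$, the threshold coefficient is $\lambda_*=0$ when $\theta<1$, and $\lambda_*=\Gamma/3$ when $\theta>1$.
\end{enumerate}
\end{theorem}

\noindent The reason for the transition is simple. When $\theta<1$, one open droplet covers the membrane before the potential has time to move. When $\theta>1$ it cannot, and every region must nucleate its own droplets.

Let us check that this makes the logarithm in (\ref{eq_rate}) optimal. Taking $s=-u$ in the definition of $\Fb_\eta$, and using $p(u)-p(0)\geq m^*u$, we get
\[
\min\Fb_\eta(u)\geq m^*-u-\eta-\eta/u\qquad(u>0).
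\]
Let $X_0\equiv\lambda/L$ with $\lambda>0$, and let $\eta\leq m^*\lambda/(8L)$. For small $\e$, the right side is at least $m^*/2-u$ when $u\geq\lambda/(2L)$. By the maximum principle, every $U\in\Sol_\eta$ satisfies $U_t\geq e^{-t}\lambda/L+\frac{m^*}2(1-e^{-t})$, and so fires. In particular the averaged threshold is $0$, by symmetry. If $\lambda<\Gamma/3$, a closed membrane fails, so $\dist(\X,\Sol_\eta)\geq m^*/2$ with probability tending to one. This holds for every $\theta$.

\section{Proofs}\label{sec_proof}

We drop the superscripts of $\X$ and $\Y$.

\subsection{Proof of Theorem \ref{thm_main}}

Cut $\{0,\dots,N-1\}^d$ into rectangular blocks with sides in $[\ell,2\ell)$. We proceed as follows.

\noindent\textbf{Step 1:} Locate the equilibrium current of a block, whatever its surroundings.\\
\textbf{Step 2:} Bound the relaxation time of a block.\\
\textbf{Step 3:} Freeze the potential and replace currents by their block equilibrium values.\\
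\textbf{Step 4:} Construct a solution of (\ref{eq_incl}) close to $X$.

\medskip
For a set $B$ of channels, let $\mu_B^{x,y}$ be $\mu_N(x)$ conditioned to agree with $y$ outside $B$. Its Dirichlet form is
\[
\mathcal E_B^{x,y}(\phi)=\frac12\sum_\sigma\mu_B^{x,y}(\sigma)\sum_{i\in B,\,e\in E}a^N_{i,e}(x_i,\sigma)\big(\phi(\sigma^{i,e})-\phi(\sigma)\big)^2.
\]
All potentials $x$ below satisfy the a priori bound of Proposition \ref{prop_heat}.

\medskip\noindent\textbf{Step 1: The equilibrium current of a block.} A block $B$ has at most $2d(2\ell)^{d-1}$ sites at each distance $r\in\{1,\dots,\ell\}$ from $\Z^d\setminus B$. Hence
\begin{equation}\label{eq_bd}
\sum_{A\cap B\neq\emptyset,\ A\not\subset B}\|\Phi_A\|_\infty\leq Cb(\ell).
\end{equation}
Tiling large cubes by translates of $B$, we deduce that
\begin{equation}\label{eq_press}
\big|\log Z_B(v)-|B|P(v)\big|\leq Cb(\ell)\quad\text{for all }v\in\R^E.
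\end{equation}
Put $S_B^u(y)=\sum_{i\in B}f(u,y(i))$.

\begin{proposition}\label{prop_static}
If $|x_i-u|\leq\rho$ on the block $B$, then for every $y$,
\[
|B|^{-1}\mu_B^{x,y}(S_B^u)\in\Fb_{C(b(\ell)\ell^{-d}+\rho)}(u).
\]
\end{proposition}

\begin{proof}
By (\ref{eq_bd}), $\mu_B^{x,y}$ is at most $e^{Cb(\ell)+C\rho|B|}$ times the Gibbs measure in $B$ with free boundary and constant potential $u$. Jensen's inequality and (\ref{eq_press}) give, for all $s\in\R$,
\[
s\,\mu_B^{x,y}(S_B^u)\leq\log\mu_B^{x,y}\big(e^{sS_B^u}\big)\leq|B|\Lambda(u,s)+Cb(\ell)+C\rho|B|.\qedhere
\]
\end{proof}

\noindent\textbf{Step 2: The relaxation time of a block.} We need the following form of the canonical path bound.

\begin{proposition}\label{prop_gap}
Let $B=\{i_1,\dots,i_n\}$ be any set of channels. For $\sigma,\sigma'$ equal to $y$ outside $B$, let $(\sigma_k,\sigma'_k)$ be obtained by exchanging their states at $i_1,\dots,i_k$. Suppose that no such exchange changes $H^N(x,\sigma)+H^N(x,\sigma')$ by more than $\omega$. Then
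\[
\Var_{\mu_B^{x,y}}(\phi)\leq Cne^\omega\,\mathcal E_B^{x,y}(\phi).
\]
For a block in lexicographic order, one can take $\omega=Cb(\ell)$.
\end{proposition}

\begin{proof}
Let $\sigma,\sigma'$ be independent with law $\mu=\mu_B^{x,y}$. Then $\sigma_0=\sigma$, $\sigma_n=\sigma'$, and the law of each $\sigma_k$ is at most $e^\omega\mu$. With $D_k(\sigma)=\max_e(\phi(\sigma^{i_k,e})-\phi(\sigma))^2$,
\[
2\Var_\mu(\phi)\leq n\sum_k\EE D_k(\sigma_{k-1})\leq ne^\omega\sum_k\mu(D_k).
\]
Any two states are joined by fewer than $|E|$ allowed jumps. Each has a rate bounded below and changes the energy by a bounded amount. Hence $\sum_k\mu(D_k)\leq C\mathcal E_B^{x,y}(\phi)$.

For a block, the only terms affected by an exchange are those in (\ref{eq_bd}), and those with $A\subset B$ meeting both $\{i_1,\dots,i_k\}$ and its complement. Such an $A$ contains a site $i_m$ with $m\leq k$. It has $\diam A\geq\max(1,j)$, where $j$ is the difference between the first coordinates of $i_k$ and $i_m$. The norms of these terms add up to at most $(2\ell)^{d-1}(\psi(1)+\sum_{j=1}^{2\ell}\psi(j))\leq Cb(\ell)$.
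\end{proof}

Let $K=C\ell^de^{Cb(\ell)}$ be the resulting constant for blocks. We choose the constant $c$ of the theorem so small that
\begin{equation}\label{eq_small}
\ell^dK\leq C\e^{-1/8},\qquad\e^{1/(4d+8)}\leq1/\ell\leq b(\ell)/\ell^d.
\end{equation}

\noindent\textbf{Step 3: Replacement on a short time interval.} Let $\tau=T/\lceil T\e^{-1/2}\rceil$, which is of order $\sqrt\e$, and let $t_k=k\tau$. Let $\hat B$ be the union of the cells of $B$, and $u_{k,B}$ the value of $X_{t_k}$ at a fixed point of $\hat B$. Define
\[
\xi_{k,B}(y)=S_B^{u_{k,B}}(y)-\mu_B^{X_{t_k},y}\big(S_B^{u_{k,B}}\big).
\]

\begin{proposition}\label{prop_repl}
There is a constant $C_0$ such that, for every $k$,
\[
\PP\Big(\sum_B\Big|\int_{t_k}^{t_{k+1}}\xi_{k,B}(Y_s)\,\dd s\Big|>C_0\e^{1/8}\tau N^d\Big)\leq\exp\big(-2N^d\e^{-1/8}\big).
\]
\end{proposition}

\begin{proof}
Call this event $\A$. We condition on the past at time $t_k$, write $x=X_{t_k}$ and $\mu=\mu_N(x)$, and drop the index $k$ from $\xi_{k,B}$.

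Let $\PP^0$ be the law under which $Y$ has the frozen generator $\e^{-1}Q^N(x)$ on $[t_k,t_{k+1}]$. This generator is symmetric in $L^2(\mu)$, even though $x$ is not constant in space. Since $\xi_B$ is centred under $\mu_B^{x,y}$, the Cauchy--Schwarz inequality and Proposition \ref{prop_gap} give, for $\alpha>0$,
\begin{align*}
\alpha\big|\mu_B^{x,y}(\xi_B\phi^2)\big|&\leq2\alpha\|\xi_B\|_\infty\big(\mu_B^{x,y}(\phi^2)\,K\,\mathcal E_B^{x,y}(\phi)\big)^{1/2}\\
&\leq\e^{-1}\mathcal E_B^{x,y}(\phi)+\e\alpha^2K\|\xi_B\|_\infty^2\,\mu_B^{x,y}(\phi^2).
\end{align*}
Integrate in $y$ against $\mu$ and sum over blocks. The Dirichlet forms add up to that of $Q^N(x)$, and $\sum_B\|\xi_B\|_\infty^2\leq C\ell^dN^d$. By (\ref{eq_small}), for any choice of signs, the top eigenvalue of $\e^{-1}Q^N(x)+\alpha\sum_B\pm\xi_B$ is at most $C\alpha^2\e^{7/8}N^d$. As $\min\mu\geq e^{-CN^d}$, the Feynman--Kac formula gives, from any starting point,
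\[
\EE^0\exp\Big(\alpha\sum_B\pm\int_{t_k}^{t_{k+1}}\xi_B(Y_s)\,\dd s\Big)\leq\exp\big(CN^d+C\tau\alpha^2\e^{7/8}N^d\big).
\]
We apply Markov's inequality, optimize in $\alpha$, and sum over the at most $2^{N^d}$ choices of signs:
\[
\PP^0(\A)\leq\exp\big(CN^d-cC_0^2\e^{-1/8}N^d\big).
\]

Now let $a^0_{i,e}(s)$ be the frozen intensities and $\varrho_{i,e}(s)a^0_{i,e}(s)$ the true ones. The ratios $\varrho_{i,e}$ are predictable functionals of the path of $Y$. By Proposition \ref{prop_heat} and Assumption \ref{ass_Q}, $|\varrho_{i,e}-1|\leq C\sqrt\tau$ on every path. Girsanov's formula gives $\dd\PP/\dd\PP^0=\mathcal Z(\varrho)$, where
\[
\mathcal Z(\varrho)=\Big(\prod_{\text{jumps}}\varrho_{i,e}(s)\Big)\exp\Big(-\sum_{i,e}\int_{t_k}^{t_{k+1}}(\varrho_{i,e}-1)a^0_{i,e}\,\dd s\Big).
\]
We have $\EE^0\mathcal Z(\varrho^2)=1$ and
\[
\mathcal Z(\varrho)^2=\mathcal Z(\varrho^2)\exp\Big(\sum_{i,e}\int_{t_k}^{t_{k+1}}(\varrho_{i,e}-1)^2a^0_{i,e}\,\dd s\Big)\leq\mathcal Z(\varrho^2)\,e^{CN^d\tau^2/\e}.
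\]
Since $\tau^2\leq\e$, we get $\PP(\A)\leq e^{CN^d}\PP^0(\A)^{1/2}$. It remains to take $C_0$ large.
\end{proof}

\noindent\textbf{Step 4: Conclusion.} With probability at least $1-C\exp(-N^d\e^{-1/8})$, none of the $T/\tau$ events of Proposition \ref{prop_repl} occurs. Suppose that this is so. On $[t_k,t_{k+1})\times\hat B$, write $f(X,Y)=R+R_1+R_2+R_3$, where
\begin{gather*}
R=\frac1{\tau|B|}\int_{t_k}^{t_{k+1}}\mu_B^{X_{t_k},Y_s}\big(S_B^{u_{k,B}}\big)\dd s,\qquad R_1=\frac1{\tau|B|}\int_{t_k}^{t_{k+1}}\xi_{k,B}(Y_s)\,\dd s,\\
R_2=f(u_{k,B},Y)-R-R_1,\qquad R_3=f(X,Y)-f(u_{k,B},Y).
\end{gather*}
All four terms are bounded. We have $\|R_1\|_{L^1}\leq C\e^{1/8}$ and $|R_3|\leq C(\ell/N+\sqrt\tau)$, and $R_2$ has mean zero on each space-time box. Put $U=e^{t\Delta}X_0+\G R$ and $\eta_0=b(\ell)/\ell^d+\ell/N$. Proposition \ref{prop_heat} and (\ref{eq_small}) give
\[
\|X-U\|_\infty\leq C\big(\e^{1/(4d+8)}+\ell/N+\e^{1/4}\big)\leq C\eta_0.
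\]
By Proposition \ref{prop_static} and convexity, $R\in\Fb_{C\eta_0}(u_{k,B})$ on each box, and there $|U-u_{k,B}|\leq C\eta_0$. By (\ref{eq_shift}), $U\in\Sol_{C\eta_0}$. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor_conv}]
Along any joint limit we may let $\ell\to\infty$ so slowly that Theorem \ref{thm_main} applies and $\eta\to0$. In particular $\Sol_\eta\neq\emptyset$ for all $\eta>0$. Let $U_n\in\Sol_{\eta_n}$ have sources $R_n$, with $\eta_n\to0$. By Proposition \ref{prop_heat}, along a subsequence, $U_n\to U$ uniformly and $R_n\to R$ weakly-$*$ in $L^\infty$. Then $U=e^{t\Delta}X_0+\G R$. For each rational $s$, the inequality $sR_n\leq\Lambda(U_n,s)+\eta_n(1+|s|)$ passes to the limit. So $U\in\Sol_0$, and $\sup_{U'\in\Sol_\eta}\dist(U',\Sol_0)\to0$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_two}]
Here $\Lambda(u,s)=sf_0(u)+p(u+sf_1(u))-p(u)$. Put $\delta=\sqrt\eta$. Taking $s=\pm\delta/f_1(u)$ and using the convexity of $p$, we see that every $r\in\Fb_\eta(u)$ has the form
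\[
r=f_0(u)+f_1(u)m+O(\delta),\qquad p'_+(u-\delta)\leq m\leq p'_-(u+\delta).
\]
This is also true when $f_1(u)=0$. Note that $|m|\leq1$. Let $U\in\Sol_\eta(X_0)$.

Suppose that $f_1\leq0$, and let $D=\pm(U-\Xb)$ with $\Xb\in\Sol_0(X_0)$. As $\partial p$ is monotone, $(\partial_t-\Delta)D\leq CD$ on $\{D>\delta\}$. Testing against $(D-\delta e^{Ct})_+$ gives $D\leq\delta e^{CT}$. Since $\Sol_0\subset\Sol_\eta$ for all $\eta$, this also proves uniqueness.

Suppose that $f_1\geq0$, and let $D=\pm(U^\pm-U)$ with $U^\pm\in\Sol_0(X_0\pm a)$. As long as $D>\delta$ everywhere, $(\partial_t-\Delta)D\geq-CD$, so $D\geq ae^{-Ct}$. If $a>\delta e^{CT}$, this persists up to time $T$, which proves the two-sided bound. Letting $\eta\to0$ shows that any solution from $X_0+a$ lies below any solution from $X_0+a'$ when $a<a'$. Choose a solution $\Xb^a$ for each $a$. The function $a\mapsto\iint\Xb^a$ is nondecreasing. At its points of continuity the solution is unique. At its points of differentiability, the two-sided bound gives the $L^1$ estimate.
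\end{proof}

\subsection{Proof of Theorem \ref{thm_ising}}

Most of the work concerns the Ising dynamics in a small constant field $h>0$.

\noindent\textbf{Step 1:} Collect the known results and derive three equilibrium estimates.\\
\textbf{Step 2:} Bound the rate of nucleation from above.\\
\textbf{Step 3:} Bound it from below.\\
\textbf{Step 4:} Show that large droplets grow.\\
\textbf{Step 5:} Deduce the behaviour of the torus in a constant field.\\
\textbf{Step 6:} Restore the coupling with the potential.

\medskip\noindent\textbf{Step 1: Known results and equilibrium estimates.} Let $\mu^\pm_{V,h}$ be the Ising measure in a finite set $V$, with field $h$ and boundary condition $\pm1$. Let $\mu_h^\pm$ be the infinite volume limits, and $M_V$ the sum of the spins in $V$. For $K\subset\R^2$, put $K_h=\Z^2\cap(K/h)$. We write
\[
W_r=(rW)_h,\qquad W_0=\emptyset,\qquad\pi_r=\mu^-_{W_r,h}.
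\]
The symbol $o(1)$ refers to $h\downarrow0$.

The \emph{dynamics in $V$} is the heat-bath dynamics with field $h$ and update rate one, the spins outside $V$ being held at $-1$. All dynamics are built from the same Poisson clocks and uniform marks. They are then pathwise nondecreasing in the initial configuration, the field and the set $V$. We use the FKG inequality and monotonicity in the boundary condition freely.

Contours are defined with the usual splitting rule. Let $\mathcal D(r)$ be the event that the interior of some external contour contains a translate of $(r/h)W$. It is increasing, since turning a spin to $+1$ can only enlarge or merge such interiors. We use six published results, stated in our normalization. They hold for all $\beta>\beta_c$.

\begin{itemize}
\item[(F1)] \cite{Pf91,PV97} The $\mu_0^-$-probability that a contour visits given dual sites $z_1,\dots,z_n$ in this cyclic order is at most $\exp(-\sum_j\tau_\beta(z_{j+1}-z_j))$, where $z_{n+1}=z_1$.
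\item[(F2)] \cite{Io94,Io95} Suppose that $\sqrt v\,W$ fits strictly inside the unit square. If $V$ is a square of side $n\to\infty$, then $\mu^-_{V,0}(M_V\geq m^*(2v-1)n^2)=e^{-(w\sqrt v+o(1))n}$.
\item[(F3)] \cite{Io94,SS98} If $0<r<r'$, then $\mu^-_{W_{r'},0}(\text{a contour surrounds }W_r)\geq e^{-(wr'+o(1))/h}$.
\item[(F4)] \cite{SS96} There is $r_0>2r_c$ such that $\pi_{r_0}(\mathcal D(r_c))\to1$. (This is proved for large squares, and passes to any larger box by monotonicity.)
\item[(F5)] \cite[Theorem 1(ii)]{GMV20} Let $r>2r_c$ and let $\delta>0$ be small enough. There are $r_-<r_c$ and $c>0$ with the following property. Run the dynamics in $W_r$, and let $S$ be the first ring of an independent Poisson clock of rate $e^{-\delta/h}$ at which $\mathcal D(r_-)$ holds. For small $h$ and every initial law, the law at time $S$ is within $e^{-c/h}$ of $\pi_r$ in total variation.
\item[(F6)] \cite{PW13} If the dynamics starts with all spins equal to $-1$, suppressing the updates in a deterministic space-time region makes its law at any given time stochastically smaller.
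\end{itemize}

For a bounded planar set $K$, let $\per K$ be the $\tau_\beta$-length of the boundary of its convex hull. Every planar norm is an integral of the functions $|z\cdot n|$ over directions $n$, so $\per K$ is an integral of the widths of $K$. Hence $\per$ is monotone, Lipschitz for the Hausdorff distance, and subadditive on intersecting sets. It is also at most the $\tau_\beta$-length of any closed polygon containing $K$. Wulff's inequality says that, for convex $K$,
\begin{equation}\label{eq_wulff}
2m^*|K|\leq\frac{2m^*}{w^2}(\per K)^2=\frac{(\per K)^2}{4\Gamma}.
\end{equation}
Let $C_i$ be the nearest neighbour cluster of $+$ spins at site $i$, with $\per\emptyset=0$.

\begin{proposition}\label{prop_eq}
Fix convex bodies $K'\subset K$ and numbers $u,v\geq0$. Put $\mu_0=\mu^-_{K_h,0}$ and $M=M_{K_h}$.
\begin{enumerate}
\item $\mu_0(h\per C_0\geq u)\leq e^{-(u-o(1))/h}$.
\item $\mu_0\big(h^2M_{K'_h}\geq m^*(2v-|K'|)\big)\leq e^{-(w\sqrt v-o(1))/h}$.
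\item If $\mu_0(\A)\leq e^{-(u-o(1))/h}$, then
\[
\mu_0(e^{hM}1_\A)\leq e^{(m^*|K|-u+o(1))/h},\qquad\mu^-_{K_h,h}(\A)\leq e^{(2m^*|K|-u+o(1))/h}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
1. The event is increasing, so we may work under $\mu_0^-$. It implies that a contour $\gamma$ surrounds $0$, with $\per\gamma\in[j,j+1)$ for an integer $j\geq u/h-1$. Given $\kappa>0$, choose points of $\gamma$ which are extreme in $n$ equally spaced directions. If $n=n(\kappa)$ is large, any closed polygon through them has length at least $(1-\kappa)j$. By (F1), the probability is at most $\sum_j(Cj)^{2n}e^{-(1-\kappa)j}$.

2. Let $V\supset K_h$ be a square of side $R/h$, with $R$ large. The event is increasing, so we may work under $\mu^-_{V,0}$. The variable $h^2M_{V\setminus K'_h}$ is bounded and has mean $-m^*(R^2-|K'|)+o(1)$. With probability bounded below, it therefore exceeds $-m^*(R^2-|K'|)-\kappa$. Both events together imply $h^2M_V\geq m^*(2v-R^2)-\kappa$. Apply FKG and (F2), and let $\kappa\to0$.

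3. For fixed $q>1$, convexity gives
\[
\log\mu_0(e^{qhM})\leq qh\,\mu^-_{K_h,qh}(M)\leq qh\,\mu^+_{qh}(M)=q(m^*|K|+o(1))/h.
\]
H\"older's inequality with $q$ arbitrarily large gives the first bound. Jensen's inequality gives $\mu_0(e^{hM})\geq e^{-(m^*|K|+o(1))/h}$, hence the second.
\end{proof}

\noindent\textbf{Step 2: An upper bound on the rate of nucleation.} Consider a torus of side at least $h^{-2}$. Let $\mathcal R$ be the set of configurations whose $+$ clusters, lifted to $\Z^2$, are all finite with $\per\leq2\Gamma/h$. This event is decreasing. Let $\pi$ be the Ising measure on the torus with field $h$, conditioned on $\mathcal R$.

\begin{proposition}\label{prop_restr}
Uniformly in the side of the torus:
\begin{enumerate}
\item for every site $i$, $\pi(\sigma^{i,1}\notin\mathcal R)\leq e^{-(\Gamma-o(1))/h}$;
\item there are $r,c>0$ such that, for small $h$ and a square $D$ of side $r/h$, $\pi(M_D>-m^*|D|/2)\leq e^{-c/h}$.
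\end{enumerate}
\end{proposition}

\begin{proof}
For any subset $G$ of the torus, let $\pi^G=\mu^-_{G,h}(\cdot\,|\,\mathcal R)$, so that the whole torus gives $\pi$. Let $V$ have diameter $O(1/h)$. Let $\sigma^V$ be obtained from $\sigma$ by erasing the $+$ clusters which are not contained in $V$. We claim that
\begin{equation}\label{eq_dom}
\text{under }\pi^G,\text{ the law of }\sigma^V\text{ is stochastically below }\mu^-_{V,h}.
\end{equation}
Indeed, reveal the spins outside $V$, the $+$ clusters which meet $V^c$, and their neighbours. The unrevealed set $V'\subset V\cap G$ has boundary condition $-1$, and the conditional law there is $\mu^-_{V',h}(\cdot\,|\,\mathcal R)$. By FKG it lies below $\mu^-_{V',h}$, and so below $\mu^-_{V,h}$.

Next we show that, uniformly in $G$, $i$ and $u\geq0$,
\begin{equation}\label{eq_peierls}
\pi^G(h\per C_i\geq u)\leq e^{-(u/2-o(1))/h}.
\end{equation}
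We may take $i=0$ and $u>0$. Fix $\kappa>0$. By compactness there is a finite family of convex bodies $K$ with the following property: each convex set which contains $0$ and has $\per\leq2\Gamma$ lies in a member whose perimeter exceeds its own by at most $\kappa$. On our event, some member with $u\leq\per K\leq2\Gamma+\kappa$ satisfies $C_0\subset K_h$ and $h\per C_0\geq\per K-\kappa$. By (\ref{eq_dom}) and Proposition \ref{prop_eq}, this has probability at most
\[
\exp\big((2m^*|K|-\per K+\kappa+o(1))/h\big).
\]
By (\ref{eq_wulff}), $2m^*|K|\leq\frac12\per K+O(\kappa)$. Summing over $K$ and letting $\kappa\to0$ proves (\ref{eq_peierls}).

If opening $i$ leads out of $\mathcal R$, the distinct clusters at its four neighbours have total perimeter at least $2\Gamma/h-C$. Reveal them one after the other, with their boundaries. Given those already revealed, the rest of the configuration has a law $\pi^G$, so the bounds (\ref{eq_peierls}) multiply. There are $O(h^{-4})$ choices for the integer parts of the perimeters. This proves point 1.

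For point 2, let $V$ be the square of side $2r/h$ concentric with $D$. By (\ref{eq_peierls}), $\sigma=\sigma^V$ on $D$ except with probability $e^{-c/h}$. By (\ref{eq_dom}) and Proposition \ref{prop_eq} with $v=r^2/4$, the probability that $M_D(\sigma^V)>-m^*|D|/2$ is at most $e^{(8m^*r^2-wr/2+o(1))/h}$. We take $r$ small.
\end{proof}

\noindent\textbf{Step 3: A lower bound on the rate of nucleation.}

\begin{proposition}\label{prop_nucl}
Let $r,\delta>0$, and let $h$ be small. For every increasing event $\A$ on $W_r$, the dynamics in $W_{r+1}$ started from $-1$ is in $\A$ at time $e^{\delta/h}$ with probability at least $e^{-(\Gamma+\delta)/h}\pi_r(\A)$.
\end{proposition}

\begin{proof}
We first study the addition of one layer to a droplet. Fix $0\leq a<a'$ and $\kappa>0$, and put $a''=a'+\kappa$ and $\nu=\mu_h^+$. We write $o_\kappa(1)$ for a quantity which vanishes when $h\to0$ and then $\kappa\to0$. Let $\phi\geq0$ be an increasing function of the spins in $W_{a'}$. Let $\Pi\phi$ be its conditional expectation under $\pi_{a''}$ given the spins in $W_a$, which is again increasing. We claim that, uniformly in $\phi$,
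\begin{equation}\label{eq_layer}
\nu(\Pi\phi)\geq\exp\Big(-\frac{(J(a')-J(a))_++o_\kappa(1)}h\Big)\,\nu(\phi).
\end{equation}

On $W_{a''}$, the measure $\nu$ is a mixture of Ising measures with various boundary conditions. Each of these has an increasing density with respect to $\pi_{a''}$. Taking conditional expectations, we see that the density $\varrho$ of $\nu$ with respect to $\pi_{a''}$ on $W_a$ is increasing too.

Let $\mathcal C$ be the event that no path of $-$ spins joins the exterior of $W_{a''}$ to $W_{a'}$ or to one of its neighbours. On $\mathcal C$, revealing the $-$ cluster of the exterior and its boundary leaves a set which contains $W_{a'}$ and has boundary condition $+1$. The conditional law there lies above $\nu$. By FKG,
\begin{equation}\label{eq_fkg}
\nu(\Pi\phi)=\pi_{a''}(\varrho\phi)\geq\pi_{a''}(\mathcal C)\,\nu(\varrho\phi)\geq\pi_{a''}(\mathcal C)\,\nu(\varrho)\,\nu(\phi).
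\end{equation}
Let $\mathcal B=\{h^2M_{W_a}\geq m^*a^2-\kappa\}$. The spins have mean at least $m^*$ under $\nu$, so $\nu(\mathcal B)$ is bounded below. By the Cauchy--Schwarz inequality, $\nu(\varrho)=\pi_{a''}(\varrho^2)\geq\nu(\mathcal B)^2/\pi_{a''}(\mathcal B)$. With $\mu_0=\mu^-_{W_{a''},0}$ and $M=M_{W_{a''}}$, we obtain
\begin{equation}\label{eq_ratio}
\pi_{a''}(\mathcal C)\,\nu(\varrho)\geq c_\kappa\,\frac{\mu_0(e^{hM}1_{\mathcal C})}{\mu_0(e^{hM}1_{\mathcal B})}.
\end{equation}

A contour around $W_{a'+\kappa/2}$ implies $\mathcal C$. Given $\mathcal C$, the spins of $W_{a'}$ have mean at least $m^*$ under $\mu_0$. By (F3) and Jensen's inequality,
\[
h\log\mu_0(e^{hM}1_{\mathcal C})\geq m^*a'^2-wa'-o_\kappa(1)=-m^*a'^2-J(a')-o_\kappa(1).
\]
For the denominator, define $v$ by $h^2M=m^*(2v-a''^2)$, and use Proposition \ref{prop_eq} in three ranges. When $v\leq a^2$, use $\mu_0(\mathcal B)\leq e^{-(wa-o_\kappa(1))/h}$. When $a^2\leq v\leq a''^2$, cut the range into short intervals and apply point 2 to $M$. When $v\geq a''^2$, apply points 2 and 3. This gives
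\[
h\log\mu_0(e^{hM}1_{\mathcal B})\leq-m^*a''^2-\min_{[a,a'']}J+o_\kappa(1).
\]
Since $J$ is concave, the minimum is $\min(J(a),J(a'))+o_\kappa(1)$. With (\ref{eq_fkg}) and (\ref{eq_ratio}), this proves (\ref{eq_layer}). The argument includes $a=0$, where $\varrho=1$ and $\mathcal B$ always holds.

Now let $a_j=jr/n$ and $\kappa<\min(r/n,1)$. We run $n$ stages, each of duration $e^{\delta/h}/n$. In stage $j$ we keep only the updates in the annulus $W_{a_j+\kappa}\setminus W_{a_{j-1}}$. The spins outside $W_{a_j+\kappa}$ are then still $-1$. Ordering the annulus by polar angle, we can apply Proposition \ref{prop_gap} with $\omega\leq Cr/(nh)$. We choose $n$ so that $\omega\leq\delta/(2h)$. Every configuration of the annulus has equilibrium probability at least $e^{-C/h^2}$. Hence, at the end of the stage, each has at least half of its equilibrium probability.

Let $\Pi_j$ be the operator $\Pi$ for $(a,a')=(a_{j-1},a_j)$. By (F6), the probability to be bounded is at least $2^{-n}\Pi_1\cdots\Pi_n1_\A$. This function is constant, so it equals its $\nu$-mean. We apply (\ref{eq_layer}) $n$ times. We have $\sum_j(J(a_j)-J(a_{j-1}))_+\leq\Gamma$ and $\nu(\A)\geq\pi_r(\A)$, so it remains to take $\kappa$ small.
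\end{proof}

\noindent\textbf{Step 4: Growth.} In the next statement it is important that $c$ does not depend on $r_1$.

\begin{proposition}\label{prop_growth}
Let $\delta>0$. There are $c>0$ and increasing events $\K_0$ on $W_{r_0}$, with $\pi_{r_0}(\K_0^c)\leq e^{-c/h}$ for small $h$, such that the following holds for each fixed $r_1>r_0$. From any configuration in $\K_0$, the dynamics in $W_{r_1}$ visits any given increasing event $\A$ before time $e^{\delta/h}$ with probability at least $\pi_{r_1}(\A)-o(1)$.
\end{proposition}

\begin{proof}
Put $t_1=e^{\delta/h}/2$. We apply (F5) in $W_{r_0}$ and in $W_{r_1}$, with parameters smaller than $\delta$. This gives events $\mathcal D_0,\mathcal D_1$ and times $S_0,S_1$. If the expected time spent outside $\mathcal D_j$ during $[0,t_1]$ is $o(t_1)$, then $S_j<t_1$ with probability $1-o(1)$.

Since $\mathcal D_0$ holds at time $S_0$, (F5) implies $\pi_{r_0}(\mathcal D_0^c)\leq e^{-2c/h}$ for some $c>0$. Let $\K_0$ be the set of configurations from which the dynamics in $W_{r_0}$ spends an expected time at most $ht_1$ outside $\mathcal D_0$ during $[0,t_1]$. It is increasing. By stationarity and Markov's inequality, $\pi_{r_0}(\K_0^c)\leq e^{-c/h}$.

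Start in $\K_0$ and run the dynamics in $W_{r_0}$ until $S_0$. With probability $1-o(1)$ we have $S_0<t_1$, and the law at time $S_0$ is $\pi_{r_0}$ up to $o(1)$. Then run the dynamics in $W_{r_1}$. Started from $\pi_{r_0}$, it dominates the stationary dynamics in $W_{r_0}$. By (F4), it is at each time in $\mathcal D(r_c)\subset\mathcal D_1$ with probability $1-o(1)$. So $S_1<t_1$ with probability $1-o(1)$, and the law at time $S_1$ is $\pi_{r_1}$ up to $o(1)$. The dynamics in $W_{r_1}$ dominates this concatenation pathwise.
\end{proof}

\noindent\textbf{Step 5: The torus in a constant field.} Let $h=\lambda'/L$ with $\lambda'>0$ fixed. Let $\sigma$ be the dynamics on $\Z_N^2$ with field $h$, started from $Y_0$. For a set $D$ lying within distance $O(1/h)$ of the origin, put $\rho_t(i)=M_{i+D}(\sigma_t)/|D|$. We say that $\sigma$ \emph{stays closed} if, for some such $D$,
\[
\e\int_0^{1/\e}\frac1{N^2}\sum_i\PP\big(\rho_t(i)>-m^*/2\big)\,\dd t=O(h^3).
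\]
We say that $\sigma$ \emph{opens} if the same holds for the event $\{\rho_t(i)<m^*/2\}$.

\begin{proposition}\label{prop_torus}
In each case of Theorem \ref{thm_ising}, $\sigma$ stays closed if $\lambda'<\lambda_*$ and opens if $\lambda'>\lambda_*$. If $\theta<1$, it opens whenever $Y_0$ contains an open square of side $\lceil L^2\rceil$.
\end{proposition}

\begin{proof}
\emph{Staying closed.} The probability that successive clock rings carry information along some path of $n$ steps to a given site, within time $t$, is at most $(4t)^n/n!$. So, except with probability $e^{-1/\e}$, the spins in $i+D$ up to time $1/\e$ depend only on the initial spins, clocks and marks within distance $L/(3\e)$ of $i$.

In case 2 with $\theta>1$, the open square is therefore relevant only to a fraction $O((L/\e N)^2)=O(h^3)$ of the sites. It suffices to treat case 1. For the same reason, we may replace $N$ by $N'=\min(N,\lceil L/\e\rceil)$.

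The process $\sigma$ lies below the dynamics started from $\pi$. Suppressing the jumps which leave $\mathcal R$ turns the latter into a stationary process with law $\pi$. By Proposition \ref{prop_restr}, the expected number of jumps suppressed before time $1/\e$ is at most
\[
\e^{-1}N'^2e^{-(\Gamma-o(1))/h}=\exp\Big(L\big(1+2\min(\theta,1)-\Gamma/\lambda'+o(1)\big)\Big).
\]
If $\lambda'<\lambda_*$, this is at most a positive power of $\e$. Point 2 of Proposition \ref{prop_restr} now shows that $\sigma$ stays closed.

\emph{Opening.} Suppose first that $\lambda'>\Gamma/(1+2\min(\theta,1))$, with $Y_0$ arbitrary. If $\theta<1$, put $\theta'=\theta$ and $N'=N$. Otherwise take $\theta'<1$ close to $1$ and $N'=\lceil\e^{-\theta'}\rceil$. We can then choose $\delta>0$ such that
\begin{equation}\label{eq_param}
\theta'+\delta/\lambda'<1,\qquad(\Gamma+2\delta)/\lambda'<1+2\theta'.
\end{equation}
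Put $t_0=e^{\delta/h}$ and $t_*=h^3/\e$, and take $c$ and $\K_0$ from Proposition \ref{prop_growth}.

Let $r$ be so large that $W_r$ contains $k$ disjoint translates of $W_{r_0}$. Let $\K$ be the increasing event that $M_{W_r}\geq m^*|W_r|/2$ and that at least one of these translates carries a configuration of $\K_0$. Under $\pi_r$, the second requirement fails with probability at most $e^{-kc/h}$, by successive conditioning. For the first, a change of boundary condition and Jensen's inequality give
\[
\pi_r(e^{-hM_{W_r}})^{-1}=\mu^-_{W_r,0}(e^{hM_{W_r}})\geq e^{-Cr/h}\mu^+_{W_r,0}(e^{hM_{W_r}})\geq e^{-Cr/h+hm^*|W_r|}.
\]
So the first requirement fails with probability at most $e^{-(m^*r^2/2-Cr-o(1))/h}$. We fix $k$ and $r$ so large that $\pi_r(\K^c)\leq\e^9$.

The stationary dynamics in $W_r$ then visits $\K^c$ before time $1/\e$ with probability at most $(1+|W_r|/\e)\e^9\leq\e^7$. Let $\K^*$ be the set of initial configurations for which this probability is at most $\e^3$. It is increasing, and $\pi_r(\K^*)\to1$. Let $T_i$ be the first time at which the restriction of $\sigma$ to $i+W_r$ is in $\K^*$. Given the past at $T_i$, this restriction stays in $\K$ during $[T_i,T_i+1/\e]$ with probability at least $1-\e^3$.

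Let $j$ be a neighbour of $i$. Whenever $\K$ holds around $i$, we can apply Proposition \ref{prop_growth} with $r_1=2r+1$, centred at a translate which carries $\K_0$. The large box contains $j+W_r$. Hence $\K^*$ occurs around $j$ within time $t_0$, with probability at least $1/2$. Making $\lfloor h^{-2}\rfloor$ attempts, we get
\begin{equation}\label{eq_spread}
\PP(T_j>T_i+h^{-2}t_0)\leq\e^3+2^{-\lfloor h^{-2}\rfloor}.
\end{equation}
Fix a square of side $N'$ in the torus. It contains $O(\e^{-2})$ pairs of neighbours. By (\ref{eq_spread}), with probability $1-O(\e)$, all its times $T_i$ differ by at most $2N'h^{-2}t_0$. By (\ref{eq_param}), this is less than $t_*/2$.

The product of this square with $[0,t_*/2]$ contains at least $c'(hN')^2t_*/t_0$ disjoint translates of $W_{r+1}\times[0,t_0)$. In each of them, run the dynamics from $-1$. These runs are independent and lie below $\sigma$. By Proposition \ref{prop_nucl}, each ends in $\K^*$ with probability at least $\frac12e^{-(\Gamma+\delta)/h}$. By (\ref{eq_param}), the expected number of successes exceeds a positive power of $1/\e$. So some $T_i$ is at most $t_*/2$, with probability $1-O(\e)$.

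We conclude that, with $D=W_r$, $\PP(\rho_t(i)<m^*/2)=O(\e)$ for all $i$ and all $t\in[t_*,1/\e]$. As $\e t_*=h^3$, the process opens.

Finally, let $\theta<1$ and let $Y_0$ contain an open square of side $\lceil L^2\rceil$. For small $\e$ it contains a translate of $W_r$, so $T_i=0$ for some $i$. Only the first condition in (\ref{eq_param}) is then needed, and it can be met for every $\lambda'>0$.
\end{proof}

\noindent\textbf{Step 6: Conclusion.} Build $Y_t$ and $\sigma_{t/\e}$ from the same clocks and marks. Let $\tilde X$ solve
\[
\partial_t\tilde X=\Delta\tilde X-\tilde X+\sigma_{t/\e},\qquad\tilde X_0\equiv\lambda/L.
\]
As long as $X\leq h$ everywhere, we have $Y_t\leq\sigma_{t/\e}$, and hence $X\leq\tilde X$. The same is true with all three inequalities reversed.

We have $e^t\tilde X_t=\lambda/L+\G(e^s\sigma_{s/\e})(t)$. Replacing $\sigma$ by $\rho$ averages this function over translations of size $O(1/(hN))$. By point 1 of Proposition \ref{prop_heat}, this changes it by $O(1/(hN))$, which is $o(h)$ since $N\geq L^3$.

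Suppose that $\lambda<\lambda_*$ and $\lambda_*>0$. Choose $\lambda'$ with $\max(\lambda,0)<\lambda'<\lambda_*$. By Proposition \ref{prop_torus} and Markov's inequality, with probability tending to one, $(\rho_{s/\e}+m^*/2)_+$ has norm $o(h^2)$ in $L^1([0,1]\times\T)$. By point 2 of Proposition \ref{prop_heat}, its contribution to $\tilde X$ is then $o(h)$, uniformly. Thus
\[
\tilde X_t\leq e^{-t}\frac\lambda L-\frac{m^*}2(1-e^{-t})+o(h)<h\qquad(0\leq t\leq1).
\]
It follows that $X$ never reaches $h$, and that $X\leq\tilde X$ on $[0,1]$. Since $(1-e^{-1})/2>1/4$, the membrane fails.

Suppose that $\lambda>\lambda_*$, and choose $\lambda'\in(\lambda_*,\lambda)$. In the same way, with probability tending to one,
\[
\tilde X_t\geq e^{-t}\frac\lambda L+\frac{m^*}2(1-e^{-t})-o(h)>h\qquad(0\leq t\leq1).
\]
Hence $X\geq\tilde X$ on $[0,1]$, and the membrane fires.

There remains case 2 with $\theta<1$ and $\lambda<0$. The model is invariant under $(X,Y)\mapsto(-X,-Y)$, and $-Y_0$ also contains an open square of side $\lceil L^2\rceil$. By the last assertion of Proposition \ref{prop_torus} and the argument just given, the reflected membrane fires. So the original one fails. \qed

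\end{document}
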